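# The Reach of Random Embeddings in a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding Bayesian optimization (REMBO) searches a $D$-dimensional box by multiplying a $d$-dimensional vector by a Gaussian matrix and clipping the result. Its guarantees of containing an optimum either omit the clipping or assume an axis-aligned effective subspace. We determine, up to absolute constants, which optima the clipped embedding contains, for every orientation of that subspace and every $D$. The answer depends on the smallest Euclidean norm $\rho$ of a feasible optimizer. Once $d$ exceeds a constant multiple of the effective dimension $d_e$, a single embedding attains all optima with $\rho\le c\sqrt d$ exactly, and none with $\rho\ge C\sqrt d$, except with exponentially small probability. For a given optimum, $d_e+\tilde O(1+\rho^2)$ dimensions suffice, and even $d=d_e$ succeeds with probability $\exp(-\tilde O(1+\rho^2))$. The last two bounds are optimal up to a logarithm that does not involve $D$.

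## 1. Introduction

Consider maximizing a continuous function $f$ over $\mathcal X=[-1,1]^D$, where $f(x)$ depends only on the orthogonal projection $\Pi x$ onto an unknown subspace $\mathcal T$ of dimension $d_e\ge1$. The REMBO algorithm of Wang, Hutter, Zoghi, Matheson, and de Freitas (2016) draws a standard Gaussian matrix $A\in\mathbb R^{D\times d}$ and solves instead
$$\max_{y\in\mathcal Y} f(p(Ay)),$$
where $\mathcal Y\subset\mathbb R^d$ and $p$ clips each coordinate to $[-1,1]$. Without $p$ and with $\mathcal Y=\mathbb R^d$, every value of $f$ is attained almost surely when $d\ge d_e$, and the method is invariant to rotations of $f$.

Two dimensions are enough to see that clipping breaks both properties. Let $D=2$, $d=1$ and $\mathcal Y=\mathbb R$. The maximum of $-(x_1-1)^2$ is attained almost surely. Its rotation $-((x_1+x_2)/\sqrt2-1)^2$ has a maximizer in the interior of the box. However, if the entries of $A$ have opposite signs, the clipped coordinates never sum to more than $1$. The probability of success is exactly $1/2$.

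This raises the question we answer: *which optima can the clipped embedding reach?*

Earlier work has treated special cases or removed the clipping. Wang et al. (2016, Theorem 3) cover axis-aligned $\mathcal T$, where clipping the irrelevant coordinates is harmless. Cartis and Otemissov (2020) allow any $\mathcal T$ and find the exact law of the norm of the shortest reduced optimizer, but without a box. Binois, Ginsbourger, and Roustant (2020) describe the smallest $\mathcal Y$ that parametrizes the whole clipped image. They do not determine when that image contains an optimum. Hashing embeddings stay inside the box, and their success probabilities are known for axis-aligned subspaces (Nayebi, Munteanu, & Poloczek, 2019; Papenmeier, Nardi, & Poloczek, 2022). Letham, Calandra, Rai, and Bakshy (2020) point out that clipping voids the original guarantee. They impose $Ay\in\mathcal X$ instead and estimate the success probability by simulation.

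The closest theoretical work is by Cartis, Massart, and Otemissov (2020), who also impose $Ay\in\mathcal X$. They prove that the success probability is positive under a non-degeneracy assumption. For axis-aligned $\mathcal T$, they give a lower bound that decays algebraically in $D$. Some decay is unavoidable in their formulation, since the polytope $\{y:Ay\in\mathcal X\}$ shrinks to the origin as $D$ grows.

We show that clipping removes the dependence on $D$ for all subspaces and all optimizers, including those on the boundary of the box. What remains is a limit of order $\sqrt d$ on the norm of the optimizer. Section 2 defines the relevant norm, Section 3 states the results, and Section 4 works through two examples.

## 2. Clipped Embeddings

We write $|\cdot|$ for the Euclidean norm and for the size of a set, and $\|\cdot\|$ for the operator norm. The rows of $A$ are $a_1,\dots,a_D$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript.

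**Definition 1.** A point $y\in\mathbb R^d$ **matches** $x\in\mathcal X$ if $\Pi p(Ay)=\Pi x$. The **feasible norm** of $x$ is
$$\rho(x)=\min\{|x'|:\ x'\in\mathcal X,\ \Pi x'=\Pi x\}.$$
We write $\rho_f$ for the smallest norm of a maximizer of $f$ on $\mathcal X$.

If $y$ matches $x$, then $f(p(Ay))=f(x)$ for every $f$ with effective subspace $\mathcal T$. When $\Pi x\in\mathcal X$, we have $\rho(x)=|\Pi x|$. For axis-aligned subspaces this is at most $\sqrt{d_e}$, but in general $\rho(x)$ can be as large as $\sqrt D$.

## 3. The Reach of a Random Embedding

Our first theorem shows that all points of moderate feasible norm are matched simultaneously.

**Theorem 2.** *There is an absolute constant $C_0\ge36$ such that the following holds for every $D$ and $\mathcal T$. Let $s\ge\sqrt{d_e}$ and $d\ge C_0s^2$. With probability at least $1-5e^{-d/C_0}$, every $x\in\mathcal X$ with $\rho(x)\le s$ is matched by some $y$ with $|y|\le 6s/\sqrt d$.*

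*Proof.* See Appendix B. ∎

The matching points lie in the unit ball, and hence in REMBO's default region $[-\sqrt d,\sqrt d]^d$. Clipping is still active there: for fixed $y\ne0$, a positive fraction of the coordinates of $Ay$ is clipped as $D\to\infty$. The image of $y\mapsto\Pi p(Ay)$ need not be convex, so it is not enough to show that it extends far in each direction. We choose a suitable $y$ continuously in the direction and then use a degree argument.

The next theorem shows that the radius $\sqrt d$ cannot be improved for any subspace, however large $\mathcal Y$ is.

**Theorem 3.** *Suppose only that the rows of $A$ are independent and that each $a_i$ has the same law as $-a_i$. For every $D$, $\mathcal T$ and $t\ge0$, with probability at least $1-2e^{-t^2}$,*
$$\rho(p(Ay))\le C_1\big(\sqrt{d+d_e}+t\big)\qquad\text{for all }y\in\mathbb R^d.$$

*Proof.* See Appendix C. ∎

Theorem 3 also covers rows drawn from a sphere and hashing matrices with independent signed rows. For Gaussian $A$ and $d\ge Cd_e$, the two theorems give, with probability at least $1-7e^{-cd}$,
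$$\Pi\{x\in\mathcal X:|x|\le c\sqrt d\}\ \subseteq\ \Pi\,p(A\mathbb R^d)\ \subseteq\ \Pi\{x\in\mathcal X:|x|\le C\sqrt d\}.$$
The intersection of a cube with a ball is known to govern the tails of Rademacher sums (Montgomery-Smith, 1990) and convex hulls of random sign vectors (Litvak, Pajor, Rudelson, & Tomczak-Jaegermann, 2005). Here it describes the image itself, with no convex hull taken.

**Corollary 4.** *Let $0<\epsilon\le1/2$.*

*(a) If $d\ge C(d_e+\rho_f^2+\log(1/\epsilon))$, then with probability at least $1-\epsilon$ some $y$ with $|y|\le1$ satisfies $f(p(Ay))=\max_{\mathcal X}f$.*

*(b) If $d+d_e\le c\rho_f^2$, the probability that any $y\in\mathbb R^d$ does so is at most $2e^{-c\rho_f^2}$.*

*Proof.* For (a), take $s=\max(\sqrt{d_e},\rho_f)$ in Theorem 2. For (b), every maximizer has feasible norm at least $\rho_f$, so we may take $t=\rho_f/(4C_1)$ in Theorem 3. ∎

Thus, for each individual function with $\rho_f^2\ge Cd_e$, the required embedding dimension is of order $\rho_f^2$. Rotation invariance survives in a weaker form. If the shortest unconstrained maximizer lies in the box before and after a rotation, then $\rho_f$ is unchanged, and so is this order.

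Although the reach is limited, it covers nearly all of the box by volume.

**Corollary 5.** *If $d\ge Cd_e$, then with probability at least $1-5e^{-cd}$, the points matched from the unit ball occupy at least a fraction $1-2e^{-cd}$ of $\mathcal X$.*

*Proof.* A uniform point $U\in\mathcal X$ is a $D\times1$ matrix with independent symmetric rows. Theorem 3 with $y=1$ gives $\rho(U)\le C_1(\sqrt{1+d_e}+t)$ with probability at least $1-2e^{-t^2}$. Take $t=c\sqrt d$ and apply Theorem 2 with $s=\sqrt{d/C_0}$. ∎

### 3.1 Embeddings with Few Spare Dimensions

In practice, $d$ is equal or close to $d_e$. For a single target, we obtain guarantees in that range as well.

**Theorem 6.** *Fix any $D$, $\mathcal T$ and $x^\star\in\mathcal X$, and let $\rho=\rho(x^\star)$. Let $P$ be the probability that some $y$ with $|y|\le1$ matches $x^\star$.*

*(a) For $0<\epsilon\le1/2$, we have $P\ge1-\epsilon$ whenever*
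$$d\ \ge\ d_e+C(1+\rho^2)\log\frac{d_e+\rho^2}{\epsilon}.$$

*(b) For every $d\ge d_e$, we have $P\ge(2d_e+\rho^2)^{-C(1+\rho^2)}$.*

*Proof.* See Appendix D. ∎

Part (b) is the counterpart, for the clipped embedding, of the bounds of Cartis et al. (2020). It needs neither alignment nor non-degeneracy, and it is independent of $D$.

### 3.2 Restarts versus a Larger Embedding

Wang et al. (2016) suggest two remedies for a failed embedding: restart with a new matrix, or increase $d$. Our results separate them. If $d\ge d_e$ and $d+d_e\le c\rho_f^2$, one embedding succeeds with probability between
$$\exp(-C\rho_f^2\log\rho_f)\qquad\text{and}\qquad2\exp(-c\rho_f^2).$$
The number of restarts needed is therefore bounded independently of $D$, but is at least exponential in $\rho_f^2$. A single embedding of dimension $C\rho_f^2$ contains the optimum with high probability.

## 4. Examples

### 4.1 A Linear Function

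The function $f(x)=\sum_ix_i$ has $d_e=1$ and maximum $D$. Its maximum over points of $\mathcal X$ with norm at most $r\le\sqrt D$ is $r\sqrt D$. Hence, for $C\le d\le D$, the best value in the embedding is a fraction of order $\sqrt{d/D}$ of the optimum, with probability at least $1-7e^{-cd}$. Low effective dimension alone does not make REMBO succeed in a box.

### 4.2 An Exactly Solvable Family

Let $I$ be a set of $m$ coordinates disjoint from $\{1,\dots,d_e-1\}$, and let
$$f(x)=\sum_{i\in I}x_i-\sum_{i<d_e}x_i^2.$$
Then $\rho_f^2=m$. Take $d\ge d_e$ and $\mathcal Y=\mathbb R^d$. Success means that some $y$ in the kernel of the first $d_e-1$ rows has $\langle a_i,y\rangle>0$ for all $i\in I$. By the formula of Wendel (1962), this has probability
$$2^{1-m}\sum_{j=0}^{d-d_e}\binom{m-1}{j}.$$
This is below $1/2$ unless $d\ge d_e-1+\rho_f^2/2$, and it equals $2^{1-\rho_f^2}$ when $d=d_e$. Both parts of Theorem 6 are thus optimal up to the logarithm.

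## 5. Conclusion

Up to absolute constants, a clipped Gaussian embedding of dimension $d\ge Cd_e$ reaches the points of feasible norm at most $\sqrt d$ and no others. Neither the ambient dimension nor the orientation of the effective subspace plays any further role.

Our results concern whether the embedding contains an optimum, and they do not bound the number of evaluations needed to find it. We have not optimized the constants. We also do not know whether the logarithms in Theorem 6 are necessary.

## Appendix A. The Entropy of a Clipped Subspace

In the appendices we write $k=d_e$ and $q(u)=u-p(u)$. Both $p$ and $q$ act coordinatewise and are odd and 1-Lipschitz. We write $v_S$ for the restriction of $v$ to $S$, $\circ$ for the coordinatewise product, and $P_V$ for orthogonal projection onto $V$. Since $p$ is the nearest-point map onto $\mathcal X$,
$$\langle v-p(v),\,p(v)-h\rangle\ge0\qquad\text{for all }v\in\mathbb R^D,\ h\in\mathcal X.\tag{1}$$

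Call a metric space **$(n,\Delta)$-small** if, for each $\eta\in(0,1]$, it is covered by $(C/\eta)^{Cn}$ balls of radius $\eta\Delta$. We use five standard facts.

**F1.** If $V$ is a subspace of dimension at most $n$ and $w$ is a fixed vector, then $\{w\circ p(v):v\in V\}$ is $(n,|w|)$-small. This is the covering bound for VC-subgraph classes (van der Vaart & Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18).

**F2.** Let $Z$ be a continuous process on an $(n,\Delta)$-small space with metric $\delta$, such that $\mathbb Ee^{\lambda(Z_a-Z_b)}\le e^{\lambda^2\delta(a,b)^2/2}$ for all $\lambda$. For $\eta\in(0,1]$, with probability at least $1-2e^{-t^2}$,
$$\sup_{\delta(a,b)\le\eta\Delta}|Z_a-Z_b|\le C\sqrt\eta\,\Delta(\sqrt n+t).$$
This follows from Dudley's inequality applied to pairs $(a,b)$ (Vershynin, 2018, Section 8.1).

**F3.** If $U\subset\mathbb R^D$ lies in the ball of radius 2 and has Gaussian width $\omega=\mathbb E\sup_{u\in U}|\langle g,u\rangle|$, then with probability at least $1-2e^{-t^2}$,
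$$\sup_{u\in U}\big||A^\top u|-\sqrt d\,|u|\big|\le C(\omega+t)$$
(Vershynin, 2018, Section 9.1).

**F4.** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

**F5.** An $n\times n'$ standard Gaussian matrix $B$ with $n'\ge n$ has pseudoinverse satisfying $\|B^+\|\le C\sqrt n/\epsilon$ with probability at least $1-\epsilon$ (Sankar, Spielman, & Teng, 2006, applied to a square submatrix).

The following lemma is the reason that $D$ does not appear in Theorems 2 and 3.

**Lemma 7.** *Let $r^2\ge2k$ and $M=\{p(v):v\in\mathcal T,\ |p(v)|\le r\}$.*

*(a) $M$ is $(k,r)$-small in the Euclidean metric.*

*(b) For $\theta\in(0,1]$, $M$ has a $\theta$-net in the supremum norm of size at most $\exp(Cr^2/\theta^2)$.*

Random sampling was used by Clarkson, Wang, and Woodruff (2019) to show that the large coordinates of all such $v$ lie in one set of size $\tilde O(kr^2)$. We use many sets of size $O(r^2)$ instead, which avoids any logarithmic loss. The bound on the sum of leverage scores below follows an argument of Cohen et al. (2015).

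*Proof.* For a set $R$ of coordinates, let
$$\tau_i(R)=\sup\{v_i^2:v\in\mathcal T,\ |v_R|\le1\}\in[0,\infty].$$
Call $R$ *tame* if $\sum_i\min(1,\tau_i(R))\le9r^2$, and put $E_R=\{v\in\mathcal T:|v_R|^2\le4k\}$.

*Sampling.* Fix $v\in\mathcal T$ with $|p(v)|\le r$. The set $S=\{i:|v_i|>1\}$ has size at most $r^2$. Put each coordinate in $R$ independently with probability $\alpha=k/r^2\le1/2$. Then $R\cap S=\emptyset$ with probability at least $e^{-2k}$. Condition on this event. We have $\mathbb E|v_R|^2\le k$, so $v\in E_R$ with probability at least $3/4$.

For $i\in R$, the numbers $\tau_i(R)$ are the diagonal entries of a projection of rank at most $k$, so they sum to at most $k$. Rescaling the test vector in the definition gives $\tau_i(R\cup\{i\})\ge\frac12\min(1,\tau_i(R))$. Therefore
$$k\ge\mathbb E\sum_{i\in R}\tau_i(R)=\alpha\sum_{i\notin S}\mathbb E\,\tau_i(R\cup\{i\})\ge\frac\alpha2\,\mathbb E\sum_{i\notin S}\min(1,\tau_i(R)).$$
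By Markov's inequality and $|S|\le r^2$, the set $R$ is tame with probability at least $3/4$.

Without conditioning, $R$ is thus tame and $v\in E_R$ with probability at least $e^{-2k}/2$. By averaging, any finite family of such vectors $v$ has at least this fraction of its members in a single $E_R$ with $R$ tame. Apply this to families with separated images $p(v)$. It then suffices to prove both covering bounds for $p(E_R)$ with $R$ tame.

*Heavy coordinates.* Let $H=\{i:\tau_i(R)>1\}$, so that $|H|\le9r^2$. On $H$, bound (a) is F1, and bound (b) follows from a grid in $[-1,1]^H$.

*Light coordinates.* Outside $H$, each $v_i$ is a linear function of $v_R$ of norm $\sqrt{\tau_i(R)}$. Hence $\{v_{H^c}:v\in E_R\}$ lies in an ellipsoid $\{B\zeta:\zeta\in\mathbb R^k,\ |\zeta|\le2\sqrt k\}$ with $\|B\|_F^2\le9r^2$. As $p$ is 1-Lipschitz, it suffices to cover this ellipsoid.

Its semi-axes satisfy $\sum_js_j^2\le36kr^2$. Adding a ball of radius $\eta r/2$ gives a subset of the ellipsoid with semi-axes $(2s_j^2+\eta^2r^2/2)^{1/2}$. Comparing volumes and using the AM–GM inequality, an $\eta r$-separated subset has at most $(2+288/\eta^2)^{k/2}$ points. This proves (a).

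For (b), let $K=\{\zeta:|B\zeta|_\infty\le\theta\}$. A standard normal $g$ satisfies $\mathbb P(|g|\le t)\ge e^{-C/t^2}$ for all $t>0$. By F4, the Gaussian measure of $K$ is at least $e^{-Cr^2/\theta^2}$. Since $K$ is symmetric, $\zeta+K$ has measure at least $e^{-|\zeta|^2/2}$ times that of $K$. Points whose images are more than $2\theta$ apart in the supremum norm give disjoint translates. There are therefore at most $e^{2k+Cr^2/\theta^2}$ of them, and rescaling $\theta$ proves (b). ∎

## Appendix B. Proof of Theorem 2

Put $r=2s$ and $\sigma=3r/\sqrt d$, and take $M$ from Lemma 7. Let $\theta\in(0,1)$ be an absolute constant, fixed in Step 1. For $x\in M$, let $\bar x=\theta p(x/\theta)$ be its truncation at level $\theta$, and let $S(x)=\{i:|x_i|\ge\theta\}$.

**Step 1: the loss from clipping.** We show that, with probability at least $1-3e^{-d}$,
$$\langle\bar x,q(Ay)\rangle\le r^2/4\qquad\text{for all }x\in M,\ |y|\le\sigma.\tag{2}$$

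Let $Z(w,y)=\langle w,q(Ay)\rangle$, where $w$ ranges over the vectors $\bar x$. Write
$$Z(w,y)-Z(w',y')=\langle w-w',q(Ay)\rangle+\langle w',q(Ay)-q(Ay')\rangle.$$
Each sum on the right has independent symmetric terms. These are bounded in absolute value by $|w_i-w_i'||\langle a_i,y\rangle|$ and $|w_i'||\langle a_i,y-y'\rangle|$, respectively. By Hölder's inequality, F2 applies with the metric $\sigma|w-w'|+r|y-y'|$.

The map $x\mapsto\bar x$ is 1-Lipschitz and $k\le d$. The index set is therefore $(d,\sigma r)$-small, with constants independent of $\theta$. Take $t=\sqrt d$ and a small absolute $\eta$ in F2. With probability at least $1-2e^{-d}$, every value of $Z$ is then within $r^2/8$ of a value on a fixed net of size at most $e^{C_2d}$.

At a net point, for $t>0$,
$$\mathbb P\big(|q(\langle a_i,y\rangle)|>t\big)\le e^{-(1+t)^2/(2\sigma^2)}\le e^{-2t/\sigma^2}.$$
By symmetry, for $|\lambda|\le\sigma^{-2}$,
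$$\mathbb Ee^{\lambda q(\langle a_i,y\rangle)}\le(1-\lambda^2\sigma^4/4)^{-1}\le e^{\lambda^2\sigma^4/3}.$$
Since $|w|_\infty\le\theta$ and $|w|\le r$, Chernoff's bound with parameter $1/(\theta\sigma^2)$ gives
$$\mathbb P\big(Z(w,y)>r^2/8\big)\le\exp\Big(-\frac d{72\theta}+\frac{r^2}{3\theta^2}\Big).$$
Set $\theta=1/(72(C_2+2))$, and take $C_0$ large enough that $d\ge r^2/\theta^2$. A union bound over the net proves (2).

**Step 2: inner products are preserved.** Let $U$ consist of the vectors $x/r$ and $\bar x/r$ and the unit balls of $\mathbb R^{S(x)}$, for all $x\in M$. The first two families have Gaussian width at most $C\sqrt k$, by Lemma 7(a) and F2.

By Lemma 7(b) with radius $\theta/2$, every $S(x)$ is contained in one of $e^{Cr^2/\theta^2}$ sets of the form $\{i:|x_i'|\ge\theta/2\}$ with $x'\in M$. Each has size at most $4r^2/\theta^2$. Gaussian concentration then bounds the width of the third family by $Cr/\theta$.

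Let $\Gamma=AA^\top/d$. Apply F3 to the sums and differences of elements of $U$, and polarize. For large $C_0$, with probability at least $1-2e^{-d/C_0}$,
$$|\langle u,(\Gamma-I)u'\rangle|\le1/20\qquad\text{for all }u,u'\in U.\tag{3}$$
From now on, fix $A$ satisfying (2) and (3).

**Step 3: a continuous choice.** For $x\in M$, let $Y(x)$ be the set of $y$ with $|y|\le\sigma$ such that
$$x_i(Ay)_i>x_i^2\quad\text{for }i\in S(x),\qquad\langle\bar x,Ay-x\rangle>-r^2/4.\tag{4}$$
This set is convex. To see that it is nonempty, write $S=S(x)$ and define
$$w=-2\,\Gamma_{SS}^{-1}\big((\Gamma-I)x\big)_S\in\mathbb R^S,\qquad y=A^\top(2x+w)/d.$$
By (3), $\Gamma_{SS}$ is invertible, $|w|\le2r/19$, and $|y|\le\sigma$. By construction $(Ay)_S=2x_S$. Finally,
$$\langle\bar x,Ay\rangle\ge2\langle\bar x,x\rangle-r|w|-\frac r{20}(2r+|w|)\ge\langle\bar x,x\rangle-\frac4{19}r^2,$$
so $y\in Y(x)$.

For fixed $y$, the set $\{x\in M:y\in Y(x)\}$ is relatively open. Following Browder (1968), take a locally finite partition of unity subordinate to these sets and average the corresponding points $y$. This gives a continuous map $x\mapsto y(x)$ with $y(x)\in Y(x)$.

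**Step 4: a degree argument.** It suffices to match each $x^\star\in\mathcal X$ with $|x^\star|\le r/2$. For $v\in\mathcal T$ with $|p(v)|\le r$, write $x=p(v)$ and $h(v)=p(Ay(x))$.

By (4), $\operatorname{sign}(x_i)h_i(v)\ge|x_i|$ on $S(x)$. This gives $\langle x-\bar x,h(v)-x\rangle\ge0$. It also gives $h_i(v)=x_i$ wherever $v_i\ne x_i$. By (2) and (4), $\langle\bar x,h(v)-x\rangle\ge-r^2/2$. Combining these facts with (1),
$$\langle v,h(v)-x^\star\rangle=\langle v-x,x-x^\star\rangle+\langle x,h(v)-x^\star\rangle\ge|x|^2-\frac{r^2}2-\frac{r|x|}2.$$
The right side vanishes when $|x|=r$ and is always at least $-r^2$.

Given $\delta>0$, choose $b>0$ with $\delta b^2/(1+b)>r^2$. Let
$$\Omega=\{v\in\mathcal T:|p(v)|<r,\ |v|<b\},\qquad\Phi(v)=\Pi\big(h(v)-x^\star\big)+\frac{\delta v}{1+|v|}.$$
The set $\Omega$ is a bounded open neighborhood of $0$ in $\mathcal T$. The map $\Phi$ is continuous on its closure, and $\langle v,\Phi(v)\rangle>0$ on its boundary. The linear homotopy from $\Phi$ to the identity thus has no zero on the boundary. Hence $\Phi$ has Brouwer degree one and vanishes somewhere in $\Omega$.

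We have found $y$ with $|y|\le\sigma$ and $|\Pi p(Ay)-\Pi x^\star|\le\delta$. Letting $\delta\to0$ and using compactness completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $r=C_1(\sqrt{d+k}+t)$ and take $M$ from Lemma 7. For fixed $A$, consider the set
$$\{x\circ p(Ay):x\in M,\ y\in\mathbb R^d\}.$$
It contains $0$ and lies in the ball of radius $r$. It is also $(d+k,r)$-small: first cover $M$ using Lemma 7(a), then apply F1 to the range of $A$ with each net point as the weight vector.

Multiplying the rows of $A$ by independent random signs does not change its law, and $p$ is odd. We may therefore apply F2 to these signs, conditionally on $A$. For large $C_1$, with probability at least $1-2e^{-t^2}$,
$$\langle x,p(Ay)\rangle\le r^2\qquad\text{for all }x\in M,\ y\in\mathbb R^d.\tag{5}$$

Assume (5) and let $h=p(Ay)$. We must show that $\Pi h$ lies in the compact convex set $\Pi\{x\in\mathcal X:|x|\le r\}$. By separation, it suffices to find, for each $v\in\mathcal T$, some $x\in\mathcal X$ with $|x|\le r$ and $\langle v,x-h\rangle\ge0$.

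If $|p(\lambda v)|<r$ for all $\lambda>0$, take $x=\operatorname{sign}(v)=\lim_{\lambda\to\infty}p(\lambda v)$. Otherwise, rescale $v$ so that $x=p(v)$ has norm $r$. Then (1) and (5) give
$$\langle v,x-h\rangle=\langle v-x,x-h\rangle+r^2-\langle x,h\rangle\ge0.\qquad∎$$

## Appendix D. Proof of Theorem 6

The plan is to solve the linear problem and then correct for clipping. The obstacle is that $x^\star$ may have coordinates arbitrarily close to $\pm1$. We first replace it by an equivalent point with enough room around it.

For a set $S$ of coordinates with complement $F$, let $W=\{v_F:v\in\mathcal T\}$, and let $K$ be the orthogonal complement of $W$ in $\mathbb R^F$. Thus $K$ consists of the vectors supported on $F$ and orthogonal to $\mathcal T$. Call $(x,S)$ **admissible** if

- $x\in\mathcal X$, $\Pi x=\Pi x^\star$, and $|x_i|=1$ on $S$;
- $|S|+|P_Wx|^2\le2\rho^2$; and
- the standard basis vectors $e_i$ satisfy
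$$1-|x_i|\ge\tfrac14|P_Ke_i|\qquad\text{for all }i\in F.\tag{6}$$

**Lemma 8.** *(a) There is an admissible pair with $P_Kx=0$.*

*(b) There is an admissible pair such that either $|P_Wx|\ge1/4$ and $|P_Kx|\le2$, or $S=\emptyset$ and $P_Kx=0$.*

*Proof.* (a) Minimize the lower semicontinuous function
$$J(x)=|x|^2-\tfrac12\,\big|\{i:|x_i|=1\}\big|$$
over the compact set $\{x\in\mathcal X:\Pi x=\Pi x^\star\}$. Let $x^0$ be a minimizer and $S=\{i:|x_i^0|=1\}$. Since $J(x)\ge|x|^2/2$ and $\min J\le\rho^2$, we have $|x^0|^2\le2\rho^2$.

Small moves within $K$ are feasible and preserve $S$, so $P_Kx^0=0$. Now move from $x^0$ along a unit vector of $K$ until a new coordinate reaches $\pm1$, say at distance $t$. The function $J$ changes by at most $t^2-1/2$, so $t\ge1/\sqrt2$. The directions $\pm P_Ke_i/|P_Ke_i|$ give (6).

(b) Remove the elements of $S$ one at a time, obtaining $S=S_0\supset S_1\supset\dots\supset\emptyset$ and corresponding $F_j,W_j,K_j$. The spaces $K_j$ increase with $j$. Put
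$$x^j=x^0-P_{K_j}x^0,\qquad m_j=|P_{W_j}x^0|.$$
Then $\Pi x^j=\Pi x^\star$ and $|S_j|+m_j^2=|x^j|^2\le2\rho^2$.

If $m_0\ge1/4$, use $(x^0,S_0)$. If every $m_j$ is below $1/4$, use $(\Pi x^\star,\emptyset)$. Otherwise, let $j\ge1$ be the first index with $m_j\ge1/4$, and let $i$ be the coordinate removed at that step. Use $S_j$ together with
$$x=x^{j-1}-\frac{x_i^0}4\,\frac{P_{K_j}e_i}{|P_{K_j}e_i|},$$
omitting the last term if $P_{K_j}e_i=0$. Then (6) holds with equality at $i$, and the other coordinates in $F_j$ have magnitude at most $1/2$. Since $x-x^0\in K_j$, we have $|P_{W_j}x|=m_j$. Finally, $|P_{K_j}x|\le|x_{F_j}|\le3/2$. ∎

The next lemma supplies the correction.

**Lemma 9.** *There is an absolute constant $C_3\ge16$ with the following property. Let $N\ge C_3$. Let $\mathbb R^F=W\oplus K$ be an orthogonal decomposition with $\dim W=n\le N$, and let $x\in[-1,1]^F$ satisfy (6) and $|x|\le N$. Fix $y_0\in\mathbb R^n$ with $0<|y_0|\le(C_3\log N)^{-1/2}$, and linear maps $Q:W\to\mathbb R^n$ and $H:\mathbb R^n\to\mathbb R^F$ of norm at most $N$. Let $G$ be a standard Gaussian $|F|\times n$ matrix, and set*
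$$u(w)=x+w+P_K\big(G(y_0+Qw)+HQw\big).$$
*With probability at least $1-1/N$, some $w\in W$ with $|w|\le N^{-3}$ satisfies $P_Wp(u(w))=P_Wx$.*

*Proof.* The desired equation is $w=P_Wq(u(w))$. Let $I=\{i:|P_Ke_i|<1/2\}$ and $L=F\setminus I$. Since $\sum_i|P_We_i|^2=n$, we have $|I|\le2n$, so $V=W+\mathbb R^I$ has dimension at most $3n$. By (6), $|x_i|\le7/8$ on $L$.

Write $\sigma=|y_0|$, $g=Gy_0/\sigma$, and
$$\xi(w)=G(y_0+Qw),\qquad b(w)=w-P_W\xi(w)+P_KHQw,$$
so that $u=x+b+\xi$. Throughout, $|w|\le N^{-3}$.

*A good event.* With probability at least $1-CN^{-2}$, we have $\|P_VG\|\le N$ and
$$|P_Wg|_\infty\le3\sqrt{\log N},\qquad|(P_Kg)_i|\le3\sqrt{\log N}\,|P_Ke_i|\quad(i\in I).$$
Only the bound on $|P_Wg|_\infty$ involves all coordinates. For it, put $\ell_i=|P_We_i|^2\le1$ and use $e^{-a/\ell_i}\le\ell_ie^{-a}$ for $a\ge1$. The union bound then costs only a factor $\sum_i\ell_i=n$. On this event, for large $C_3$,
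$$|b(w)|\le N,\qquad|b(w)|_\infty\le N^{-3}+3\sigma\sqrt{\log N}+2/N\le1/16.\tag{7}$$

*The clipping error on $L$.* For a unit vector $v$, define
$$Y_v=\sup\Big|\sum_{i\in L}v_i\,q\big(x_i+b_i+\xi_i(w)\big)\Big|.$$
The supremum is over $|w|\le N^{-3}$ and over all vectors $b$ with $|b|\le N$ and $|b|_\infty\le1/16$.

Let $G_i$ be the $i$th row of $G$. The $i$th term vanishes outside the event $E_i=\{\sigma|g_i|+N^{-2}|G_i|>1/16\}$. For large $C_3$, the probability $\beta$ of this event is at most $N^{-28}$.

The function $t\mapsto\mathbb Eq(t+\xi_i(w))$ is odd, and its derivative lies in $[0,\beta]$ for $|t|\le15/16$. For fixed $(w,b)$, the mean of the sum is therefore at most $\beta|x+b|\le2N\beta$ in absolute value.

The functions $t\mapsto q(x_i+t)$ are 1-Lipschitz and vanish at $0$. Symmetrization and the contraction principle (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for independent signs $\varepsilon_i$,
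$$\mathbb EY_v\le2N\beta+4\,\mathbb E\sup\Big|\sum_{i\in L}\varepsilon_iv_i\mathbf 1_{E_i}\big(b_i+\langle G_i,y_0+Qw\rangle\big)\Big|.$$
Using $|y_0+Qw|\le1$ and the Cauchy–Schwarz inequality,
$$\mathbb EY_v\le2N\beta+4N\sqrt\beta+4\big(\mathbb E\,\mathbf 1_{E_i}|G_i|^2\big)^{1/2}\le CN\beta^{1/4}\le CN^{-6}.$$
Sum over an orthonormal basis of $V$ and apply Markov's inequality. Together with (7), this shows that, with probability at least $1-CN^{-2}\ge1-1/N$, the vector $z(w)=q(u(w))_L$ satisfies $|P_Vz(w)|\le N^{-3}$ for all $w$.

*A fixed point.* By Brouwer's theorem, some $w$ in the ball satisfies $w=P_Wz(w)$. It remains to check that no coordinate in $I$ is clipped. For $i\in I$, we have $P_Ke_i\in V$ and $z_i(w)=0$, so $w_i=-\langle P_Ke_i,z(w)\rangle$. Hence
$$|u_i(w)-x_i|\le|P_Ke_i|\big(N^{-3}+3\sigma\sqrt{\log N}+2/N\big)\le1-|x_i|,$$
by (6) and (7). Thus $q(u(w))=z(w)$, as required. ∎

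*Proof of Theorem 6.* If $\rho=0$, then $y=0$ is a match. Assume $\rho>0$.

**(a)** Take $(x,S)$ from Lemma 8(a), and let $W'=\mathbb R^S\oplus W$. This space contains both $\mathcal T$ and $x$. Its dimension $n$ is at most $k+2\rho^2$, and its orthogonal complement in $\mathbb R^D$ is $K$. Condition (6) also holds on $S$, where $P_Ke_i=0$.

Let the columns of $\Psi$ be an orthonormal basis of $W'$, and put
$$B=\Psi^\top A,\qquad Q=B^+\Psi^\top,\qquad y_0=Qx.$$
The matrix $B$ is standard Gaussian and independent of $P_KA$. The ratio $|x|^2/|y_0|^2$ has the $\chi^2$ law with $\nu=d-n+1$ degrees of freedom (Cartis & Otemissov, 2020, Theorem 3.7). It is therefore at least $\nu/2$, except with probability $e^{-\nu/16}$.

Set $N=C(k+\rho^2)/\epsilon$ with $C$ large. By F5 and the hypothesis on $d$, with probability at least $1-\epsilon/2$ we have $\|Q\|\le N$ and $|y_0|\le(C_3\log N)^{-1/2}$. Condition on such a $B$ and identify its row space isometrically with $\mathbb R^n$. For $w\in W'$,
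$$A(y_0+Qw)=x+w+P_KA(y_0+Qw).$$
Apply Lemma 9 to $\mathbb R^D=W'\oplus K$ with $H=0$. With probability at least $1-\epsilon/2$, it gives a match $y=y_0+Qw$, and $|y|\le1$.

**(b)** Take $(x,S)$ from Lemma 8(b). Let $m=|P_Wx|$, which is positive since $\rho>0$, and let $n=\dim W\le k$. We use only $n$ columns of $A$, setting the other coordinates of $y$ to zero. Put $N=C(k+\rho^2)$ with $C$ large, and $\sigma_0=(C_3\log N)^{-1/2}\le1/4$.

Choose an orthonormal basis $\Psi$ of $W$ whose first vector is $P_Wx/m$. Write $A_F$ and $A_S$ for the rows of $A$ in $F$ and $S$. The three Gaussian blocks $B=\Psi^\top A_F$, $P_KA_F$ and $A_S$ are independent, and we expose them in this order.

*The block $B$.* Let $b_1$ be its first row and $B'$ the remaining rows. Let $\theta$ be a unit vector spanning $\ker B'$, chosen as a function of $B'$. Then $\gamma=\langle b_1,\theta\rangle$ is standard normal and independent of $(B',b_1-\gamma\theta)$. We have
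$$B^{-1}(t,z)=(B')^+z+\frac{t-\langle b_1-\gamma\theta,(B')^+z\rangle}{\gamma}\,\theta.$$
With probability at least $1/2$, both $\|(B')^+\|\le C\sqrt n$ and $|b_1-\gamma\theta|\le2\sqrt n$. Require in addition that
$$\bar m/\sigma_0\le\gamma\le2\bar m/\sigma_0,\qquad\bar m=\max(m,1/4).$$
Together these events have probability at least $\exp(-C(1+\rho^2)/\sigma_0^2)$. On them $\gamma\ge1$, so $Q=B^{-1}\Psi^\top$ has norm at most $Cn\le N$. The vector $y_0=QP_Wx=m\theta/\gamma$ has norm $\sigma\le\sigma_0$. If $m\ge1/4$, then also $\sigma\ge\sigma_0/2$.

*The block $P_KA_F$.* This block has the law of $P_KG$. Let $H=(P_Kx)\theta^\top/\sigma$. By Lemma 8(b), $\|H\|_F\le4/\sigma_0\le N$. If $G$ is replaced by $G+H$, then $A_F(y_0+Qw)$ becomes the vector $u(w)$ of Lemma 9, centered at $x_F$.

Under this shifted law, with probability at least $1/2$ there is thus a point $y$ with
$$|y-y_0|\le N^{-2},\qquad P_Wp(A_Fy)=P_Wx.\tag{8}$$
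The likelihood ratio of the shift has second moment $e^{\|H\|_F^2}$. By the Cauchy–Schwarz inequality, (8) has a solution under the original law with probability at least $\frac14e^{-16/\sigma_0^2}$.

*The block $A_S$.* Fix $A_F$ and a solution $y$ of (8). Then $|y|\le1$. If $S\ne\emptyset$, then $m\ge1/4$, so $|y|\ge\sigma_0/4$. The events $x_i\langle a_i,y\rangle\ge1$ for $i\in S$ are independent, and each has probability at least $e^{-C/\sigma_0^2}$. When all of them occur, $p(Ay)-x$ lies in $K$, so $y$ matches $x^\star$.

Multiplying the three bounds and using $|S|\le2\rho^2$, we obtain
$$P\ge\exp\big(-C(1+\rho^2)/\sigma_0^2\big)\ge(2k+\rho^2)^{-C(1+\rho^2)}.\qquad∎$$
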